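# THE PRICE OF NOT TRUNCATING: A PARTIAL-TRANSPOSE CRITERION FOR EXACT LoRA AGGREGATION IN FEDERATED MATRIX FACTORIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Averaging low-rank adapters produces a matrix of excess rank. TFLoRA truncates the excess, whereas FedEx-LoRA aggregates exactly by adding a residual to the frozen weight. We determine what this exactness gains on federated matrix factorization. Clients take a fixed number of gradient steps of size $\eta$, broadcasts carry a polynomially small random perturbation, and we let $\eta\to0$ over $T=\Theta(\eta^{-2})$ rounds. For almost every instance with an $n\times n$ layer, rank $r\le n/3$ and $C\ge3$ clients, the outcome is decided by the Peres–Horodecki entanglement test. If the covariance of the client targets has positive partial transpose, the loss of FedEx-LoRA decays exponentially in $\eta^2T$, below the best rank-$r$ loss. Otherwise its average loss *grows* exponentially in $\eta^2T$. Only the second case occurs when $C\le n$. In contrast, on every instance and from almost every initialization, TFLoRA reaches the best rank-$r$ loss up to $o(1)$ and stays there forever.

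## 1 INTRODUCTION

Low-rank adaptation (LoRA) (Hu et al., 2021) fine-tunes a frozen $m\times n$ weight by adding an adapter $W=BA^\top$, whose modules $B$ and $A$ have $r$ columns. In federated learning, $C$ clients return modules $(B^c,A^c)$. The average $\bar W$ of their adapters can have rank as large as $rC$, so the server has to decide what to do with the part that does not fit.

One answer is to drop it. FlexLoRA (Bai et al., 2024) and TFLoRA, from *Truncate without Fear* [TwF], broadcast a truncated SVD of $\bar W$. [TwF] bounds the truncation error by $O(\eta^2)$ per round and derives an $O(1/\sqrt T)$ stationarity rate with $\eta\asymp T^{-1/2}$. The other answer is to keep it. FedEx-LoRA (Singhal et al., 2025) broadcasts the averaged modules $\bar B,\bar A$ and adds the residual

$$\bar W-\bar B\bar A^\top$$

to the frozen weight. This costs more communication, but it removes the aggregation error entirely and lets the total update exceed rank $r$. It is therefore the natural candidate for improving on TFLoRA.

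Existing theory does not say whether it succeeds. Chen et al. (2025) identify exact aggregation as the condition that optimizes their upper bound. In compressed optimization, retaining the discarded error is a standard way to restore convergence (Karimireddy et al., 2019). The closest negative results concern the progress of rank-limited clients in one round (Peng et al., 2026), stalling under locally chosen projections (Liu, 2026), and LoRA under heavy-tailed gradient noise (Wang et al., 2026). Yet the experiments in [TwF] show FedEx-LoRA falling behind TFLoRA on heterogeneous data. We know of no earlier stability criterion for exact aggregation.

We give one for the matrix factorization problem that [TwF, Section 2.1] uses to compare merging mechanisms. Our general results hold for small step sizes, any fixed number of local steps, and slightly perturbed broadcasts (Assumption 2.2). Our contributions are as follows.

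1) We show that the frozen weight of FedEx-LoRA follows a differential inclusion driven by an operator $\Phi$, the *partial transpose* of the covariance of the client targets. If $\Phi$ is positive definite, the model approaches the full-rank optimum. If $\Phi$ is invertible and has a negative eigenvalue, the frozen weight grows exponentially for almost every global target.

2) For square layers with $3r\le n$ and $3\le C\le n$, we prove that the average loss of FedEx-LoRA grows exponentially on *almost every instance*. The losses are strongly convex quadratics in the model weight, and all clients have the same Hessian.

3) We prove that TFLoRA approaches the best rank-$r$ loss on every instance, from almost every initialization, and remains close to it for all time. So in this model the $O(\eta^2)$ error is harmless when truncated, and with few clients it is typically destructive when kept.

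Several tools come from earlier work. Drift on the time scale $\eta^{-2}$ was studied for SGD by Li et al. (2022) and for local SGD by Gu et al. (2023). Our saddle-escape step adapts the coupling of Jin et al. (2017), and our control of the modules uses the balancedness invariant of Du et al. (2018). Passing to a differential inclusion is a standard method (Benaïm et al., 2005). Proving instability with an indefinite Lyapunov function goes back to Chetaev.

## 2 TRUNCATED AND EXACT AGGREGATION

**Problem.** Fix $1\le r<d:=\min\{m,n\}$. Write $\operatorname{avg}_c=\frac1C\sum_{c=1}^C$. Matrices carry the Frobenius norm and linear maps carry the operator norm. Client $c$ has a target $\Sigma_c\in\mathbb R^{m\times n}$ and loss $\mathcal L^c(X)=\frac12\|X-\Sigma_c\|^2$, with the pretrained weight absorbed into the target. Put

$$\Sigma=\operatorname{avg}_c\Sigma_c,\qquad \Delta_c=\Sigma_c-\Sigma,\qquad \mathcal L(X)=\tfrac12\|X-\Sigma\|^2 .$$

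Up to a constant, $\mathcal L$ is the average client loss. Its minimum over matrices of rank at most $r$ is $\mathcal L_r^*=\frac12\sum_{i>r}\sigma_i(\Sigma)^2$.

**Mechanisms.** The model at round $t$ is $R_t+B_tA_t^\top$, where $R_t$ is the accumulated change to the frozen weight. Its loss is $\ell_t=\mathcal L(R_t+B_tA_t^\top)$. For TFLoRA we use server learning rate one and balanced redistribution, which is the version analyzed in [TwF].

---

**Algorithm 1:** Round $t$ of TFLoRA and FedEx-LoRA, with $R_0=0$

1. Client $c$ starts from $(B_t,A_t)$ and takes $K$ gradient steps of size $\eta$ on $(B,A)\mapsto\mathcal L^c(R_t+BA^\top)$. It returns $(B^c,A^c)$.
2. The server forms $\bar W=\operatorname{avg}_cB^cA^{c\top}$ and $(\bar B,\bar A)=\operatorname{avg}_c(B^c,A^c)$.
3. **TFLoRA:** take a rank-$r$ truncated SVD $USV^\top$ of $\bar W$. Set $(B,A)=(U\sqrt S,V\sqrt S)$ and $R_{t+1}=0$.

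   **FedEx-LoRA:** set $(B,A)=(\bar B,\bar A)$ and $R_{t+1}=R_t+\bar W-\bar B\bar A^\top$.
4. Broadcast $R_{t+1}$ and $(B_{t+1},A_{t+1})=(B,A)+\zeta_{t+1}$, where $\zeta_{t+1}$ is a perturbation.

---

**The heterogeneity operator.** Define a linear map on $\mathbb R^{m\times n}$ by

$$\Phi(W)=\operatorname{avg}_c\,\Delta_cW^\top\Delta_c .$$

It is self-adjoint, since $\operatorname{tr}(X^\top\Delta W^\top\Delta)$ is symmetric in $X$ and $W$. Let $\Gamma_{(i,j),(k,l)}=\operatorname{avg}_c(\Delta_c)_{ij}(\Delta_c)_{kl}$ be the covariance of the targets. Then

$$\Phi_{(i,j),(k,l)}=\Gamma_{(i,l),(k,j)},$$

so $\Phi$ is the partial transpose of $\Gamma$. Although $\Gamma\succeq0$, the operator $\Phi$ can be indefinite. In quantum information, a negative eigenvalue of the partial transpose certifies entanglement (Peres, 1996; Horodecki et al., 1996).

### 2.1 SHOWCASING THE EFFECT OF KEEPING THE RESIDUAL

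The simplest failure needs neither perturbations nor a limit.

**Proposition 2.1.** *Let $m=n=C=2$, $r=K=1$, $\zeta_t=0$, and*

$$\Sigma_{1,2}=\begin{pmatrix}1&\pm\sigma\\ \pm\sigma&0\end{pmatrix},\qquad \sigma>0.$$

*Start at the global optimum $B_0=A_0=e_1$ and use any step sizes $\eta_t\in(0,1/\sigma)$. Then TFLoRA has $\ell_t=0$ for all $t$, while FedEx-LoRA has*

$$\ell_t=\frac{\sigma^4}{2}\Big(\sum_{s<t}\eta_s^2\Big)^2 .$$

*TFLoRA incurs the same loss if its discarded tail is added to the frozen weight.*

Here the residual accumulates in a direction that the module gradients do not see. One might hope that this is an artifact of symmetry, and that a perturbed adapter would turn toward the error and remove it. We show next that the adapter does turn, and that this typically feeds exponential growth.

### 2.2 CONVERGENCE AND DIVERGENCE ANALYSIS

From now on, the instance, $K$ and $(B_0,A_0)$ are fixed as $\eta\to0$.

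**Assumption 2.2.** (Perturbed Broadcast) The $\zeta_t$ are independent and satisfy $\|\zeta_t\|\le\eta^3$. Each has a Lebesgue density bounded by $\eta^{-p}$, for a fixed $p$.

For example, the entries may be independent and uniform on $[-\eta^{100},\eta^{100}]$. The density bound is used only to keep the modules from resting on saddle points.

For a fixed $\tau>0$ we run

$$T=\lfloor\tau/(K\eta)^2\rfloor$$

rounds. This is the scaling $\eta\propto1/(K\sqrt T)$ of [TwF, Theorem 2.10]. "With high probability" means with probability tending to one as $\eta\to0$.

Let $Y_t=\Sigma-R_t$ be the part of the target left for the adapter. Define the convex function

$$F(Y)=\max_{\operatorname{rank}W\le r}\Big\{\langle Y,W\rangle-\tfrac12\|W\|^2\Big\}=\tfrac12\sum_{i\le r}\sigma_i(Y)^2 .$$

**Lemma 2.3.** *(Informal Version of Lemma B.6) In the time variable $s=(K\eta)^2t$, the sequence $Y_t$ of FedEx-LoRA stays close to a solution of*

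$$\dot Y=-\Phi(W),\qquad W\in\partial F(Y). \tag{1}$$

Thus exact aggregation runs subgradient descent on $F$, with a preconditioner that is set by the client data and need not be positive.

**Theorem 2.4.** *Suppose Assumption 2.2 holds and $\Phi$ is invertible. Let $\lambda$ be the smallest absolute value of an eigenvalue of $\Phi$, and let $\beta=2r\lambda/d$. From any initialization, FedEx-LoRA satisfies the following.*

*(a) If $\Phi\succ0$, then for every $\Sigma$ and all $\tau,\epsilon>0$, with high probability*

$$\ell_T\le\frac{\|\Phi\|}{2\lambda}\|\Sigma\|^2e^{-\beta\tau}+\epsilon .$$

*(b) If $\Phi$ has a negative eigenvalue, there is a closed Lebesgue-null set $\mathcal N$, depending only on $\Phi$ and $r$, with the following property. For each $\Sigma\notin\mathcal N$ there are $c_0,\tau_0>0$ such that, for every $\tau\ge\tau_0$, with high probability*

$$\|\Sigma-R_T\|^2\ge c_0e^{\beta\tau}.$$

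*Every $\Sigma\ne0$ with $\langle\Sigma,\Phi^{-1}\Sigma\rangle\le0$ lies outside $\mathcal N$.*

*(c) In case (b), suppose also that no eigenvector of $\Phi$ with negative eigenvalue has rank at most $r$. Then $c_0,\tau_0$ can be chosen so that, for every $\tau\ge\tau_0$, with high probability*

$$\frac1T\sum_{t<T}\ell_t\ge\frac{c_0}{\tau}e^{\beta\tau}.$$

The constants $c_0,\tau_0$ depend only on $\Phi$, $r$ and $\Sigma$. Lemma B.2 bounds the loss by a constant times $e^{4\|\Phi\|\tau}$, so the growth in (c) is $e^{\Theta(\tau)}$.

When the target itself has rank $r$, damage appears at every $\tau>0$.

**Proposition 2.5.** *Suppose Assumption 2.2 holds and $\Sigma$ has rank $r$, with thin SVD $USV^\top$. If $(I-UU^\top)\Phi(\Sigma)(I-VV^\top)\ne0$, then for every $\tau>0$ there is $c_0>0$ such that FedEx-LoRA has $\frac1T\sum_{t<T}\ell_t\ge c_0$ with high probability.*

Truncation avoids both failures, whatever $\Phi$ is.

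**Theorem 2.6.** *Fix any instance. For almost every $(B_0,A_0)$ and every $\epsilon>0$, there are $s_0,\eta_0>0$ such that the following holds. If $\eta\le\eta_0$ and $\|\zeta_t\|\le\eta^3$ for all $t$, then TFLoRA satisfies*

$$\ell_t\le\mathcal L_r^*+\epsilon\qquad\text{for all }t\ge s_0/(K\eta).$$

## 3 THE ROLE OF THE CLIENT POPULATION

For square layers, the side conditions of Theorem 2.4 are generic, so only the sign of $\Phi$ matters.

**Theorem 3.1.** *Let $m=n\ge3r$ and $C\ge3$. For Lebesgue-almost every $(\Sigma_1,\dots,\Sigma_C)$, either $\Phi\succ0$ or all hypotheses of Theorem 2.4(c) on $\Phi$ and $\Sigma$ hold. If $C\le n$, the second alternative holds for almost every instance.*

**Few clients.** Let $3\le C\le n$ and $3r\le n$, and draw the targets and the initialization from any distribution with a density. Almost surely the following holds under Assumption 2.2. For each fixed large $M$, with high probability the loss of FedEx-LoRA exceeds $M$ within $O(\eta^{-2}\log M)$ rounds. With the same step size, TFLoRA is within $\epsilon$ of $\mathcal L_r^*$ from round $O_\epsilon(1/\eta)$ onward. These dimensions include $n=768$, $r=16$ and $C\in\{10,100\}$, which appear in the experiments of [TwF].

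**Many clients.** Exact aggregation can also win. If the $\Delta_c$ are the $2mn$ matrices $\pm e_ie_j^\top$, then $\Phi=\mathrm{Id}/(mn)$, and a rank-$r$ adapter learns a target of any rank. For independent standard Gaussian targets, $\Gamma$ is a Wishart matrix with $C-1$ degrees of freedom. Aubrun (2012) locates the threshold for a large $n^2\times n^2$ Wishart matrix to have positive partial transpose at $4n^2$ degrees of freedom. We quote this for scale, and no proof below uses it.

**Degree of heterogeneity.** Multiplying every $\Delta_c$ by $a\ne0$ multiplies $\Phi$ by $a^2$. This only rescales time in (1), and it leaves $\mathcal N$ unchanged. Shrinking the heterogeneity in this way delays the failure but does not prevent it.

## 4 CONCLUSION

On generic square matrix factorization instances with $C\ge3$ and $3r\le n$, the partial transpose of the client covariance decides whether FedEx-LoRA eventually improves on TFLoRA in the small-step limit. If it is positive, exact aggregation removes the rank-$r$ floor. If it is not, the average loss grows exponentially.

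The results have limits. They concern isotropic quadratic losses, so they suggest a mechanism for the neural network experiments in [TwF] without establishing it. We take $\eta\to0$ before increasing $\tau$, and the drift vanishes when $\eta^2T\to0$. Singular $\Phi$ is not classified. Exact schemes that reset the modules every round, such as FLoRA (Wang et al., 2024), are not covered.

## REFERENCES

- [TwF] *Truncate without Fear: Module Aggregation and Redistribution in Federated Low-Rank Adaptation.*
- H. Araki and S. Yamagami. An inequality for Hilbert–Schmidt norm. *Comm. Math. Phys.*, 1981.
- G. Aubrun. Partial transposition of random states and non-centered semicircular distributions. *Random Matrices Theory Appl.*, 2012.
- B. Bah, H. Rauhut, U. Terstiege and M. Westdickenberg. Learning deep linear neural networks: Riemannian gradient flows and convergence to global minimizers. *Inf. Inference*, 2022.
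- J. Bai et al. Federated fine-tuning of large language models under heterogeneous tasks and client resources. *NeurIPS*, 2024.
- P. Baldi and K. Hornik. Neural networks and principal component analysis. *Neural Networks*, 1989.
- M. Benaïm, J. Hofbauer and S. Sorin. Stochastic approximations and differential inclusions. *SIAM J. Control Optim.*, 2005.
- X. Chen et al. Convergence analysis of aggregation-broadcast in LoRA-enabled distributed fine-tuning. arXiv:2508.01348, 2025.
- S. Du, W. Hu and J. Lee. Algorithmic regularization in learning deep homogeneous models. *NeurIPS*, 2018.
- X. Gu, K. Lyu, L. Huang and S. Arora. Why (and when) does local SGD generalize better than SGD? *ICLR*, 2023.
- M., P. and R. Horodecki. Separability of mixed states: necessary and sufficient conditions. *Phys. Lett. A*, 1996.
- E. Hu et al. LoRA: Low-rank adaptation of large language models. arXiv:2106.09685, 2021.
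- C. Jin, R. Ge, P. Netrapalli, S. Kakade and M. Jordan. How to escape saddle points efficiently. *ICML*, 2017.
- S. Karimireddy, Q. Rebjock, S. Stich and M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. *ICML*, 2019.
- Z. Li, T. Wang and S. Arora. What happens after SGD reaches zero loss? *ICLR*, 2022.
- J. Liu. FedLore: Communication and memory efficient federated learning via shared gradient low-rank projection. arXiv:2610.01620, 2026.
- H. Peng, H. Yu, X. Li and Q. Yang. Why federated LoRA fails under data heterogeneity. arXiv:2602.01746, 2026.
- A. Peres. Separability criterion for density matrices. *Phys. Rev. Lett.*, 1996.
- R. Singhal, K. Ponkshe and P. Vepakomma. FedEx-LoRA: Exact aggregation for federated and efficient fine-tuning of large language models. *ACL*, 2025.
- R. Wang, C. Liu and J. Lui. On the convergence of stochastic low-rank adaptation. arXiv:2607.21975, 2026.
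- Z. Wang et al. FLoRA: Federated fine-tuning large language models with heterogeneous low-rank adaptations. *NeurIPS*, 2024.

## A PROOF OF PROPOSITION 2.1

Suppose $B_t=A_t=e_1$ and $R_t=\rho e_2e_2^\top$. A common sign on the modules does not affect the argument. The client gradients with respect to the model weight are

$$\begin{pmatrix}0&\mp\sigma\\ \mp\sigma&\rho\end{pmatrix},$$

so $B^c=A^c=e_1\pm\eta_t\sigma e_2$. Hence $\bar B=\bar A=e_1$ and $\bar W=\operatorname{diag}(1,\eta_t^2\sigma^2)$. Since $\eta_t\sigma<1$, truncation returns $e_1e_1^\top$. The discarded tail and the FedEx-LoRA residual both equal $\eta_t^2\sigma^2e_2e_2^\top$. Induction gives all three claims. □

## B THE SLOW DYNAMICS OF EXACT AGGREGATION

Write $h=K\eta$, $\theta=(B,A)$, $w(\theta)=BA^\top$ and $f(\theta,Y)=\frac12\|w(\theta)-Y\|^2$. Then $\ell_t=f(\theta_t,Y_t)$. Gradients and Hessians of $f$ are taken in $\theta$. Put

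$$W_t=w(\theta_t),\qquad G_t=W_t-Y_t,\qquad \nabla_t=\nabla f(\theta_t,Y_t)=(G_tA_t,\,G_t^\top B_t).$$

Also define

$$\operatorname{tail}(Y)=\min_\theta f(\theta,Y)=\tfrac12\|Y\|^2-F(Y),\qquad g_t=\ell_t-\operatorname{tail}(Y_t)\ge0 .$$

For every matrix $Z$, the definition of $F$ gives

$$F(Z)\ge\langle Z,W_t\rangle-\tfrac12\|W_t\|^2=F(Y_t)+\langle W_t,Z-Y_t\rangle-g_t. \tag{2}$$

### B.1 ONE ROUND AND BOUNDEDNESS

**Lemma B.1.** *There are polynomial maps $p_1,p_2$ such that FedEx-LoRA satisfies*

$$\theta_{t+1}=\theta_t-h\nabla_t+h^2p_1(\theta_t,Y_t,h)+\zeta_{t+1},$$

$$Y_{t+1}=Y_t-h^2\Phi(W_t)+h^3p_2(\theta_t,Y_t,h).$$

*Proof.* The client outputs are polynomial in $(\theta_t,Y_t,h)$, with

$$B^c=B_t-h(G_t-\Delta_c)A_t+O(h^2),\qquad A^c=A_t-h(G_t-\Delta_c)^\top B_t+O(h^2).$$

Averaging gives the first formula. The second follows from

$$\bar W-\bar B\bar A^\top=\operatorname{avg}_c(B^c-\bar B)(A^c-\bar A)^\top=h^2\operatorname{avg}_c\Delta_cA_tB_t^\top\Delta_c+O(h^3).\qquad\square$$

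**Lemma B.2.** *Fix $\tau$. For all small $h$ and all perturbations of norm at most $h^3$, the points $(\theta_t,Y_t)$, $t\le T$, lie in a compact set independent of $h$. Moreover,*

$$\ell_t\le E_*:=e^{4\|\Phi\|\tau}\big(\ell_0+\tfrac12\|\Sigma\|^2+1\big),\qquad h\sum_{t<T}\|\nabla_t\|^2=O(1),\qquad g_{t+1}\le g_t+O(h^2).$$

*Proof.* Suppose $\|\theta_s\|,\|Y_s\|\le M$ for all $s\le t$, where $t<T$. For $h$ small in terms of $M$, we bound $\theta_{t+1}$ and $Y_{t+1}$ by constants independent of $M$. Choosing $M$ larger than these constants and the initial norms then closes the induction.

By Lemma B.1 and Taylor expansion,

$$\ell_{t+1}=\ell_t-h\|\nabla_t\|^2+h^2\langle G_t,\Phi(W_t)\rangle+O_M\big(h^2\|\nabla_t\|+h^3\big).$$

Young's inequality gives

$$\ell_{t+1}\le\ell_t-\tfrac h2\|\nabla_t\|^2+h^2\|\Phi\|\|G_t\|\|W_t\|+O_M(h^3). \tag{3}$$

Likewise, $\frac12\|Y_t\|^2$ increases by at most $h^2\|\Phi\|\|Y_t\|\|W_t\|+O_M(h^3)$. Let $E_t=\ell_t+\frac12\|Y_t\|^2$. Since $\|W_t\|\le\|G_t\|+\|Y_t\|\le2\sqrt{E_t}$,

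$$E_{t+1}\le(1+4\|\Phi\|h^2)E_t-\tfrac h2\|\nabla_t\|^2+O_M(h^3). \tag{4}$$

The remainders sum to $O_M(h)\le1$. So $E_s\le E_*$ for $s\le t+1$.

To bound the modules, let $D(\theta)=B^\top B-A^\top A$ and $L=\sqrt{2E_*}+\max_c\|\Delta_c\|$. A local step with weight gradient $G$ changes $D$ by exactly

$$\eta^2(A^\top G^\top GA-B^\top GG^\top B).$$

So the $K$ local steps change $D$ by at most $h^2L^2\|\theta_t\|^2+O_M(h^3)$. Averaging the modules subtracts $\operatorname{avg}_cD(\theta^c-\bar\theta)$, which obeys the same bound. The perturbation contributes $O_M(h^3)$. Therefore

$$\|D(\theta_{t+1})\|\le\|D(\theta_t)\|+2h^2L^2\|\theta_t\|^2+O_M(h^3).$$

The identity $\|B^\top B+A^\top A\|^2=\|D(\theta)\|^2+4\|w(\theta)\|^2$ implies

$$\|\theta_s\|^2\le\sqrt r\,\big(\|D(\theta_s)\|+4\sqrt{E_*}\big)\qquad(s\le t+1).$$

Gronwall's inequality now bounds $D(\theta_{t+1})$, and hence $\theta_{t+1}$, independently of $M$.

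Summing (4) gives the gradient bound. The last claim follows from (3), because $\operatorname{tail}$ is locally Lipschitz and $Y_t$ moves by $O(h^2)$ per round. □

### B.2 THE ADAPTER TRACKS THE BEST APPROXIMATION

The next fact about the landscape goes back to Baldi & Hornik (1989). We include a proof that needs no assumption on $Y$.

**Lemma B.3.** *If $\nabla f(\theta,Y)=0$ and $\nabla^2f(\theta,Y)\succeq0$, then $f(\theta,Y)=\operatorname{tail}(Y)$.*

*Proof.* Let $W=BA^\top$ and $G=W-Y$. Stationarity gives $GA=0$ and $G^\top B=0$. So $W$ and $G$ have orthogonal column spaces and orthogonal row spaces. We may assume $G\ne0$.

Let $(\gamma,u,v)$ be a top singular triple of $-G$. In the direction $(ux^\top,vy^\top)$, the Hessian form equals

$$\|Ax\|^2+\|By\|^2-2\gamma\,x^\top y.$$

It is nonnegative for all $x,y$, so rescaling gives $\|Ax\|\|By\|\ge\gamma x^\top y$. Taking $x=y$ shows that $A$ and $B$ have rank $r$.

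Write the $r$-th left and right singular vectors of $W$ as $By$ and $Ax$. From $WAx=\sigma_r(W)By$ we get $A^\top Ax=\sigma_r(W)y$, so $x^\top y=1/\sigma_r(W)$. Hence $\sigma_r(W)\ge\gamma$, and $W$ is a rank-$r$ truncated SVD of $Y=W-G$. □

**Lemma B.4.** *Under Assumption 2.2, $\mathbb E\big[h^2\sum_{t<T}g_t\big]\to0$ and $\mathbb E g_T\to0$.*

*Proof.* Fix $\epsilon>0$. By Lemma B.3 and compactness, there is $a>0$ with the following property on the set of Lemma B.2. If $f-\operatorname{tail}\ge\epsilon$ and $\|\nabla f\|\le a$, then $\lambda_{\min}(\nabla^2f)\le-a$.

Split the rounds into blocks of length $N=\lceil h^{-1}\log^2(1/h)\rceil$, leaving fewer than $N=o(T)$ rounds over. Call the block starting at $s$ *quiet* if

$$h\sum_{t=s}^{s+N-1}\|\nabla_t\|^2\le h^{2/3}.$$

By Lemma B.2, only $O(h^{-2/3})$ blocks are not quiet. They contain $o(T)$ rounds.

In a quiet block, Lemma B.1 and Cauchy–Schwarz give, for small $h$ and $s\le t\le s+N$,

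$$\|\theta_t-\theta_s\|\le\sqrt{hN}\,h^{1/3}+O(Nh^2)\le h^{1/4},\qquad\|Y_t-Y_s\|=O(Nh^2). \tag{5}$$

Some round of the block has $\|\nabla_t\|\le h^{1/3}$, so $\|\nabla_s\|=O(h^{1/4})\le a$. Also $g_t=g_s+o(1)$ throughout the block. Since $g_t$ is bounded, it suffices to show that the probability that a given block is quiet and has $g_s\ge\epsilon$ tends to zero uniformly.

Condition on all perturbations except $\zeta_{s+1}$. We may assume that $H=\nabla^2f(\theta_s,Y_s)$ has $\lambda_{\min}(H)\le-a$, since otherwise the event is empty. Let $e$ be a corresponding unit eigenvector. Suppose two admissible values of $\zeta_{s+1}$ differ by $\delta e$, and both make the block quiet.

Use the coordinates $(\theta,h^{-1/2}Y)$. On the convex region (5), Lemma B.1 shows that the Jacobian of one round is

$$J+O(h^{5/4}),\qquad J=\operatorname{diag}(I-hH,\ I).$$

Indeed, both off-diagonal blocks are $O(h^{3/2})$ in these coordinates. For small $h$ we have $\|J\|=\rho:=1-h\lambda_{\min}(H)\ge1+ha$, and $J(e,0)=\rho(e,0)$.

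At round $s+1$ the two runs differ by $\delta(e,0)$. At each of the next $N-1$ rounds, their difference is multiplied by a matrix $J+O(h^{5/4})$. The product of these matrices differs from $J^{N-1}$ by at most

$$(\rho+O(h^{5/4}))^{N-1}-\rho^{N-1}=o(\rho^{N-1}),$$

because $Nh^{5/4}\to0$. So the final difference has norm at least $\frac12|\delta|\rho^{N-1}$. By (5), it has norm at most $2h^{1/4}+O(Nh^{3/2})\le1$. Thus

$$|\delta|\le2\exp\big(-\tfrac a2\log^2(1/h)\big).$$

By Fubini's theorem, the admissible values of $\zeta_{s+1}$ that make the block quiet have Lebesgue measure $O(\exp(-\frac a2\log^2(1/h)))$. Multiplied by the density bound $\eta^{-p}$, this still tends to zero. As $\epsilon$ was arbitrary, the first claim follows.

For the second, fix $\epsilon\in(0,\tau)$. By Lemma B.2, $g_T$ exceeds the average of $g_t$ over the preceding $\lfloor\epsilon/h^2\rfloor$ rounds by at most $O(\epsilon)$. The expectation of that average tends to zero by the first claim. □

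### B.3 PASSING TO THE LIMIT

For $W\in\partial F(Y)$ we have

$$\langle W,Y\rangle=2F(Y)\ge\frac rd\|Y\|^2,\qquad\|W\|\le\|Y\|,\qquad W=Y\ \text{ if }\operatorname{rank}Y\le r. \tag{6}$$

The equality follows by testing the subgradient inequality at $(1\pm\epsilon)Y$. Testing it at $W$, and using $F(W)\le\frac12\|W\|^2$, gives $\|W\|^2\le2F(Y)\le\|Y\|^2$. The third statement follows from the first two, since $2F(Y)=\|Y\|^2$ when $\operatorname{rank}Y\le r$.

A *trajectory* is an absolutely continuous path satisfying (1) almost everywhere, with $W$ measurable. By (6), it obeys $\|Y(s)\|\le e^{\|\Phi\|s}\|Y(0)\|$. Time shifts and positive multiples of trajectories are trajectories.

**Lemma B.5.** *Let $\Phi_j\to\Phi$, and let $Y^j,W^j$ be uniformly bounded measurable paths on $[0,\tau]$. Suppose that*

$$\sup_s\Big\|Y^j(s)-Y^j(0)+\Phi_j\Big(\int_0^sW^j\Big)\Big\|\to0 .$$

*Suppose also that, for almost every $s$ and all $Z$,*

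$$F(Z)\ge F(Y^j(s))+\langle W^j(s),Z-Y^j(s)\rangle-g^j(s),$$

*where $g^j\ge0$ and $\int_0^\tau g^j\to0$. Then a subsequence of $Y^j$ converges uniformly to a trajectory.*

*Proof.* Pass to a subsequence along which $Y^j(0)$ converges and $W^j\rightharpoonup W$ weakly in $L^2$. The primitives of $W^j$ converge pointwise and are uniformly Lipschitz, so they converge uniformly. Hence $Y^j\to Y$ uniformly, with $\dot Y=-\Phi(W)$.

Integrate the inequality over any interval and pass to the limit. Lebesgue differentiation, applied for a countable dense set of $Z$, gives $W(s)\in\partial F(Y(s))$ almost everywhere. □

In particular, the trajectories on $[0,\tau]$ with initial value in a given compact set form a compact set.

**Lemma B.6.** *Under Assumption 2.2, for every $\epsilon>0$, with high probability the path $s\mapsto Y_{\lfloor s/h^2\rfloor}$ is uniformly within $\epsilon$ of some trajectory on $[0,\tau]$ starting at $\Sigma$.*

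*Proof.* Consider any sequence of realizations with $h\to0$ and $h^2\sum_{t<T}g_t\to0$. By Lemmas B.1 and B.2 and inequality (2), their piecewise constant interpolations satisfy the hypotheses of Lemma B.5. Arguing by contradiction, there is therefore $\delta>0$ such that the conclusion holds whenever $h\le\delta$ and $h^2\sum_{t<T}g_t\le\delta$. Lemma B.4 and Markov's inequality finish the proof. □

## C PROOFS FOR EXACT AGGREGATION

### C.1 PROOF OF THEOREM 2.4

Let $Q(Y)=\langle Y,\Phi^{-1}Y\rangle$, so that $\|Y\|^2\ge\lambda|Q(Y)|$. Along any trajectory, (6) gives

$$\frac{d}{ds}Q(Y)=-2\langle W,Y\rangle\le-\frac{2r}{d}\|Y\|^2\le-\beta|Q(Y)|. \tag{7}$$

Along any two trajectories, monotonicity of $\partial F$ gives

$$\frac{d}{ds}Q(Y-Y')=-2\langle W-W',Y-Y'\rangle\le0. \tag{8}$$

**Part (a).** If $\Phi\succ0$, then $Q(Y)\ge\|Y\|^2/\|\Phi\|$. By (7), every trajectory from $\Sigma$ satisfies

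$$\|Y(\tau)\|^2\le\frac{\|\Phi\|}{\lambda}\|\Sigma\|^2e^{-\beta\tau}.$$

Since $\ell_T\le\frac12\|Y_T\|^2+g_T$, the claim follows from Lemmas B.4 and B.6.

**Part (b).** Let $\mathcal N$ be the set of initial values of trajectories on $[0,\infty)$ along which $Q\ge0$ at all times. Lemma B.5 and a diagonal argument show that $\mathcal N$ is closed. They also show that the set of pairs $(\Phi,\Sigma)$ with $\Sigma\in\mathcal N$ is relatively closed among pairs with $\Phi$ invertible. By (7), $\mathcal N$ contains no nonzero $\Sigma$ with $Q(\Sigma)\le0$.

Along a trajectory with $Q\ge0$ forever, (7) implies $\int_0^\infty\|Y\|^2<\infty$. The derivative of $\|Y\|^2$ is at most $2\|\Phi\|\|Y\|^2$ in absolute value, so it is integrable too. Hence $Y(s)\to0$.

Take two such trajectories, starting at $\Sigma$ and $\Sigma'$. By (8), $Q(Y-Y')$ is nonincreasing, and it tends to zero. Therefore

$$Q(\Sigma-\Sigma')\ge0\qquad\text{for all }\Sigma,\Sigma'\in\mathcal N .$$

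So any line parallel to an eigenvector with negative eigenvalue meets $\mathcal N$ in at most one point. By Fubini's theorem, $\mathcal N$ is null.

Now let $\Sigma\notin\mathcal N$. We claim there is $\tau_1$ such that every trajectory from $\Sigma$ on $[0,\tau_1]$ has $Q(Y(\tau_1))<0$. If not, since $Q$ is nonincreasing, there are trajectories from $\Sigma$ with $Q\ge0$ on arbitrarily long intervals. A diagonal limit would then put $\Sigma$ in $\mathcal N$.

By compactness, $Q(Y(\tau_1))\le-q_0$ for some $q_0>0$ and all trajectories from $\Sigma$. Then (7) gives

$$\|Y(s)\|^2\ge-\lambda Q(Y(s))\ge\lambda q_0e^{\beta(s-\tau_1)}\qquad(s\ge\tau_1). \tag{9}$$

Lemma B.6 transfers this bound to $Y_T=\Sigma-R_T$, with a smaller constant.

**Part (c).** We claim there is $\kappa>0$ such that every trajectory on $[0,1]$ with $Q(Y(0))\le0$ satisfies

$$\int_0^1\operatorname{tail}(Y(s))\,ds\ge\kappa\|Y(0)\|^2. \tag{10}$$

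Otherwise, homogeneity and compactness give a trajectory with $\|Y(0)\|=1$, $Q(Y(0))\le0$, and rank at most $r$ throughout $[0,1]$. By (6), it equals $e^{-s\Phi}Y(0)$. The minors of order $r+1$ of this path are analytic in $s$, so they vanish for all real $s$.

Since $Y(0)\ne0$ and $Q(Y(0))\le0$, the smallest eigenvalue $\mu$ in whose eigenspace $Y(0)$ has a nonzero component is negative. As $s\to\infty$, the matrix $e^{\mu s}e^{-s\Phi}Y(0)$ converges to that component. The component is therefore an eigenvector of rank at most $r$ with negative eigenvalue, contrary to the hypothesis. This proves (10).

For $\tau\ge\tau_0:=\tau_1+1$, apply (10) on $[\tau-1,\tau]$ and use (9). Every trajectory from $\Sigma$ satisfies

$$\frac1\tau\int_0^\tau\operatorname{tail}(Y(s))\,ds\ge\frac{\kappa\lambda q_0}{\tau}e^{\beta(\tau-\tau_0)}.$$

Since $\ell_t\ge\operatorname{tail}(Y_t)$, Lemma B.6 completes the proof. □

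### C.2 PROOF OF PROPOSITION 2.5

By compactness and Lemma B.6, it suffices to show that no trajectory from $\Sigma$ has rank at most $r$ throughout $[0,\tau]$. By (6), such a trajectory would equal $e^{-s\Phi}\Sigma$. Its initial velocity $-\Phi(\Sigma)$ would be tangent at $\Sigma$ to the manifold of rank-$r$ matrices. That means $(I-UU^\top)\Phi(\Sigma)(I-VV^\top)=0$, contrary to the hypothesis. □

## D PROOF OF THEOREM 2.6

Here $f=f(\cdot,\Sigma)$. At a critical point of $f$, the matrices $W$ and $\Sigma-W$ have orthogonal row spaces and orthogonal column spaces. So the nonzero singular values of $W$ form a sub-multiset of those of $\Sigma$, of size at most $r$. In particular, $f$ has finitely many critical values.

**The limiting flow.** Run gradient flow on $f$ from the balanced SVD factors of $B_0A_0^\top$. The flow preserves $B^\top B=A^\top A$ and decreases the loss, so it is bounded. Its product satisfies $\dot W=-\Psi(W)$, where

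$$\Psi(W)=(WW^\top)^{1/2}(W-\Sigma)+(W-\Sigma)(W^\top W)^{1/2}.$$

The loss tends to $\mathcal L_r^*$ for almost every initialization. Results of this kind are known (Bah et al., 2022), and we give a short proof.

Let $U\Lambda V^\top$ be a rank-$r$ truncated SVD of $\Sigma$, and put $M=U^\top B+V^\top A$. Then $\dot M=\Lambda M-MA^\top A$. Writing $\|\cdot\|_*$ for the nuclear norm,

$$\frac{d}{ds}\det M=(\operatorname{tr}\Lambda-\|W\|_*)\det M .$$

For standard Gaussian $(B_0,A_0)$, the singular frames $U',V'$ of $B_0A_0^\top$ may be taken independent and uniform. They range over connected manifolds, because $r<d$. The analytic function $\det(U^\top U'+V^\top V')$ is nonzero at $(U',V')=(U,V)$. Hence $\det M(0)\ne0$ for almost every initialization.

Every limit point of the flow is critical. If the limiting loss exceeded $\mathcal L_r^*$, no limit point would carry the top $r$ singular values of $\Sigma$. Then $\operatorname{tr}\Lambda-\|W\|_*$ would eventually be bounded below by a positive constant. This would force $|\det M|\to\infty$, contradicting boundedness.

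**Reaching the optimum.** For $t\ge1$, let $\tilde W_t$ be the truncated adapter before perturbation, and let $\tilde\theta_t$ be its balanced factors. By the expansion in Lemma B.1, $\bar W$ is within $O(h^2)$ of $\bar B\bar A^\top$, which has rank at most $r$. The Eckart–Young theorem bounds the truncation error by $O(h^2)$, as in [TwF, Lemma 2.6]. So $\tilde W_1=B_0A_0^\top+O(h)$ and, uniformly on bounded sets,

$$\tilde W_{t+1}=\tilde W_t-h\Psi(\tilde W_t)+O(h^2),\qquad \mathcal L(\tilde W_{t+1})=\mathcal L(\tilde W_t)-h\|\nabla f(\tilde\theta_t)\|^2+O(h^2). \tag{11}$$

The map $\Psi$ is locally Lipschitz, by the inequality $\|(X^\top X)^{1/2}-(Z^\top Z)^{1/2}\|\le\sqrt2\|X-Z\|$ of Araki & Yamagami (1981). So (11) is a convergent Euler scheme for the flow on bounded time intervals.

Shrink $\epsilon$ so that $(\mathcal L_r^*,\mathcal L_r^*+\epsilon]$ contains no critical value. Choose $s_0>0$ at which the flow has loss below $\mathcal L_r^*+\epsilon/4$. For small $h$ we then have $\mathcal L(\tilde W_{\lceil s_0/h\rceil})\le\mathcal L_r^*+\epsilon/2$.

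**Staying there.** The balanced factors with loss in $[\mathcal L_r^*+\epsilon/4,\mathcal L_r^*+\epsilon/2]$ form a compact set without critical points. On this set, (11) decreases the loss for small $h$. Below this band, one round increases the loss by at most $O(h^2)$. So $\mathcal L(\tilde W_t)\le\mathcal L_r^*+\epsilon/2$ at all later rounds. Finally, $\ell_t=\mathcal L(\tilde W_t)+O(h^3)$. □

## E PROOF OF THEOREM 3.1

Let $q=C-1\ge2$, and let $o_1,\dots,o_q$ be an orthonormal basis of the vectors in $\mathbb R^C$ with zero sum. Write $\Delta_c=\sqrt C\sum_io_i(c)D_i$. Then $(\Sigma,D_1,\dots,D_q)$ are linear coordinates on the space of instances, and

$$\Phi(W)=\sum_{i=1}^qD_iW^\top D_i .$$

**Invertibility.** The polynomial $\det\Phi$ is nonzero at $D_1=I$, $D_2=\dots=D_q=0$. So $\Phi$ is invertible almost everywhere.

**A negative eigenvalue when $C\le n$.** Fix a unit vector $y$. Since $q<n$, some unit vector $x$ is orthogonal to every $D_iy$. Then

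$$\langle xy^\top,\Phi(xy^\top)\rangle=\sum_i(x^\top D_iy)^2=0.$$

So $\Phi$ is not positive definite. If it is invertible, it has a negative eigenvalue.

**No low-rank eigenvector.** Fix $W$ of rank $k$, where $1\le k\le r$. Let $USV^\top$ be its thin SVD, let $U_\perp,V_\perp$ be orthonormal complements, and put $b=n-k\ge2k$. We bound the codimension of the set of $(D_i)$ for which $\Phi(W)=\mu W$ with some $\mu\ne0$.

Form two matrices by placing blocks side by side,

$$P=[\,U^\top D_iVS\,]_{i\le q}\in\mathbb R^{k\times qk},\qquad X=[\,U_\perp^\top D_iVS\,]_{i\le q}\in\mathbb R^{b\times qk},$$

and two by stacking blocks vertically,

$$P'=(U^\top D_iV)_{i\le q}\in\mathbb R^{qk\times k},\qquad Z=(U^\top D_iV_\perp)_{i\le q}\in\mathbb R^{qk\times b}.$$

The entries of $P'$, $X$ and $Z$ are independent linear functions of $(D_i)$, and $P'$ determines $P$. The eigenvector equation reads

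$$PP'=\mu S,\qquad PZ=0,\qquad XP'=0,\qquad XZ=0 .$$

Fix $P'$ satisfying the first equation. Then $\mathbb R^{qk}=\operatorname{col}P'\oplus\ker P$, and $\nu:=\dim\ker P=(q-1)k\ge k$. The second and third equations impose $2kb$ independent linear conditions. What remains is $Z$ as a map into $\ker P$, of size $\nu\times b$, and the restriction of $X$ to $\ker P$, of size $b\times\nu$.

Among these pairs, those with $\operatorname{rank}Z=j$ and $XZ=0$ have codimension

$$(\nu-j)(b-j)+jb\ge k^2 .$$

For $j\ge k$, the second term alone gives this bound. For $j<k$, the two terms are at least $(k-j)k$ and $jk$.

The total codimension is thus at least $2kb+k^2=k(2n-k)$. The unit-norm matrices of rank $k$ have dimension $k(2n-k)-1$. So the semialgebraic set of all pairs $(W,(D_i))$ solving the equation, with $\|W\|=1$, has dimension less than $qn^2$. Its projection to $(D_i)$ is therefore null. Hence, for almost every $(D_i)$, the operator $\Phi$ is invertible and has no eigenvector of rank at most $r$.

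**The target.** For each such $\Phi$ with a negative eigenvalue, almost every $\Sigma$ lies outside $\mathcal N$. The set of exceptional pairs is measurable by Appendix C.1, so Fubini's theorem completes the proof. □
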